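\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{hypothesis}[proposition]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\GMe}{\mathrm{GM}^{\mathrm{em}}}
\newcommand{\GWe}{\mathrm{GW}^{\mathrm{em}}}
\newcommand{\Mi}{\mathrm{M}^{\mathrm{iso}}}
\newcommand{\Wi}{\mathrm{W}^{\mathrm{iso}}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\dist}{\mathrm{dist}}
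\newcommand{\define}[1]{\textbf{#1}}

\title{Optimal H\"older Exponents for Euclidean Gromov-Monge Distances:\\ Rigid Registration and Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gromov-type distances between shapes in $\R^n$ are difficult to compute. A standard substitute is rigid registration, that is, optimal transport minimized over Euclidean motions. M\'emoli and Needham bounded the cost of rigid registration by the power $1/4$ of the embedding Gromov-Monge distance, a Monge version of Sturm's Gromov-Wasserstein distance, and asked whether the exponent can be improved. We show that the optimal exponent is $1/2$ and that the optimal constant has order $n^{1/4}$. Our main result determines the optimal exponent when rigid registration may be replaced by an arbitrary polynomial-time algorithm. Under the standard hypothesis that the closest vector problem is hard to approximate within polynomial factors, the supremum of the exponents attainable in every fixed dimension, for the distance of order $p$, is exactly $\max\{1/2,1/p\}$. Thus rigid registration is optimal among efficient methods when $p\geq 2$. When $p<2$, a multiscale matching algorithm does better, and this part is unconditional.
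\end{abstract}

\section{Introduction}

There are two common ways to compare shapes in $\R^n$ without regard to their position. The intrinsic way uses only the distances within each shape, and leads to the Gromov-Wasserstein (GW) and Gromov-Monge (GM) distances \cite{Sturm,Mem11,MN}. The extrinsic way, rigid registration, moves one shape by a Euclidean motion and then solves an optimal transport problem. In a fixed dimension the second approach is tractable, since the group of motions is finite dimensional. Any inequality between the two is therefore also an approximation guarantee for the intrinsic distance. This paper answers the following \textbf{main question}: how well does rigid registration approximate the intrinsic distance, and can any efficient method do better?

We need some notation to state the results. Let $\mX=(X,\mu_X)$ and $\mY=(Y,\mu_Y)$ be bounded metric measure spaces in $\R^n$, with the Euclidean metric, and let $M$ be the larger of their diameters. For $p\in[1,\infty]$, the \emph{embedding GM distance} and the \emph{isometry-invariant Monge distance} are
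\begin{align*}
\GMe_p(\mX,\mY)&=\inf_{Z,\phi}\big\|d_Z(x,\phi(x))\big\|_{L^p(\mu_X)},&
\Mi_p(\mX,\mY)&=\inf_{T,\phi}\big\|T(x)-\phi(x)\big\|_{L^p(\mu_X)}.
\end{align*}
Here $\phi:X\to Y$ is measure-preserving, $Z$ is a metric space containing isometric copies of $X$ and $Y$, and $T$ belongs to the group $E(n)$ of Euclidean isometries. M\'emoli and Needham \cite[Theorem 6]{MN}, following \cite{Mem08}, obtained
\begin{equation}\label{eq:MN}
\GMe_p\leq\Mi_p\leq c_nM^{3/4}(\GMe_p)^{1/4},
\end{equation}
and left the optimality of this bound and of its GW counterpart open. Throughout the paper we put
\[
\beta_p=\max\{1/2,\,1/p\}.
\]
Our main contributions are:
\begin{itemize}
\item We prove that $\Mi_p\leq 6n^{1/4}(M\cdot\GMe_p)^{1/2}$ for every $p$. A square-root bound also holds for the smaller distortion distance $\GM_p$, with constant $4n^{\beta_p/2}$, and both bounds hold for GW distances (Theorem \ref{thm:rigid}). The exponent and both powers of $n$ are optimal.
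\item We show that no polynomial-time algorithm achieves an exponent larger than $\beta_p$ in \eqref{eq:MN} in all fixed dimensions, unless the closest vector problem can be efficiently approximated within a polynomial factor (Theorem \ref{thm:main}(b)). For $p\geq2$, the square-root loss is thus a feature of the distance itself, and does not come from the restriction to rigid motions.
\item For $p<2$, we give a polynomial-time algorithm for each exponent below $\beta_p=1/p$, in every fixed dimension (Theorem \ref{thm:main}(a)). The threshold is therefore exact for all $p$, and it changes its form at $p=2$.
\end{itemize}

Section \ref{sec:background} contains definitions and a survey of related work. Section \ref{sec:rigid} treats rigid registration, and Section \ref{sec:efficient} treats general algorithms.

\section{Distances Between Euclidean Spaces}\label{sec:background}

This section fixes notation and makes the notion of an efficient method precise.

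\subsection{Distortion and Admissible Weights}

We write $|\cdot|$ for the Euclidean norm. For $z=(x,y)$ and $z'=(x',y')$ in $X\times Y$, set
\[
\Delta(z,z')=|x-x'|-|y-y'|,\qquad G(z,z')=|x-x'|^2-|y-y'|^2 .
\]
Then $|\Delta|\le M$, $|G|\leq2M|\Delta|$, and
\begin{equation}\label{eq:bilinear}
G(z,z')=(|x|^2-|y|^2)+(|x'|^2-|y'|^2)-2\langle x,x'\rangle+2\langle y,y'\rangle .
\end{equation}
The \define{$p$-distortion} of a coupling $\pi$ of $\mu_X$ and $\mu_Y$ is $\dis_p(\pi)=\|\Delta\|_{L^p(\pi\otimes\pi)}$. Its infimum over all couplings is $\GW_p$, and its infimum over couplings induced by maps is $\GM_p$. Replacing maps by couplings in $\GMe_p$ and $\Mi_p$ gives Sturm's distance $\GWe_p$ and the isometry-invariant Wasserstein distance $\Wi_p$.

\begin{definition}
A function $f\geq0$ on a subset of $X\times Y$ is an \define{admissible weight} if $|\Delta(z,z')|\leq f(z)+f(z')$ for all $z,z'$ in its domain. A \define{cloud} is a finite subset of $\R^n$ with the uniform measure. Two clouds being compared always have the same cardinality $N$.
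\end{definition}

If $X,Y\subset Z$ isometrically, then $d_Z$ is an admissible weight on $X\times Y$. The next lemma is a standard converse; compare the proof of \cite[Theorem 5]{MN}. We identify a bijection $\phi$ with its graph and abbreviate $f(x,\phi(x))$ to $f(x)$.

\begin{lemma}\label{lem:weights}
For clouds, $\GWe_p=\GMe_p=\min\|f\|_{L^p(\mu_X)}$, where the minimum is over bijections $\phi:X\to Y$ and admissible weights $f$ on $\phi$.
\end{lemma}

\begin{proof}
The first equality follows from Birkhoff's theorem, applied in each ambient space. Every embedding gives an admissible weight. Conversely, if $f>0$ is admissible on $\phi$, then
\[
d_Z(x,y)=\min_{x'\in X}\big(|x-x'|+f(x')+|\phi(x')-y|\big)
\]
extends the metrics of $X$ and $Y$ to their disjoint union, and $d_Z(x,\phi(x))\leq f(x)$. For general $f$, add a small constant.
\end{proof}

We use the same minimum to define $\GMe_p$ for multisets. Moving every point of $X$ and $Y$ by at most $\theta$ changes it by at most $2\theta$.

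\subsection{Attainable Exponents}

In algorithmic statements, $p$ is a fixed rational number or $\infty$.

\begin{definition}\label{def:attainable}
An exponent $\beta\in(0,1]$ is \define{attainable} for $\GMe_p$ in dimension $n$ if there are a constant $C$ and an algorithm with the following properties. The input consists of clouds $X,Y\subset\Q^n$ of diameter at most $1$ and a rational $\epsilon\in(0,1)$. The running time is polynomial in the input length and in $1/\epsilon$. The algorithm accepts if $\GMe_p(X,Y)\leq\epsilon$ and rejects if $\GMe_p(X,Y)>C\epsilon^\beta$.
\end{definition}

Any polynomial-time computable quantity $D$ with $\GMe_p\leq D\leq CM^{1-\beta}(\GMe_p)^\beta$, for rational $\beta$, gives such an algorithm. Our negative result uses a standard assumption of lattice-based cryptography \cite{MR}.

\begin{hypothesis}\label{hyp}
There is no constant $c$ for which the following closest vector problem can be solved in polynomial time. Given $k\geq 2$, a rational basis of a full-rank lattice $\mL\subset\R^k$, and $t\in\Q^k$, distinguish $\dist(t,\mL)\leq1$ from $\dist(t,\mL)>k^c$.
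\end{hypothesis}

This hypothesis implies $\mathrm P\neq\mathrm{NP}$ and is not known to follow from it.

\subsection{Related Work}

Inequalities such as \eqref{eq:MN} originate with M\'emoli \cite{Mem08}, who built on a stability theorem of Alestalo, Trotsenko and V\"ais\"al\"a \cite{ATV}. He proved the sharp exponent $1/2$ for Gromov-Hausdorff distance, and the exponent $1/4$ for $\GWe_p$. For labeled vectors, Maystre et al.\ \cite[Theorem 1]{Maystre} used the Powers-St{\o}rmer inequality \cite{PS} to bound the least-squares Procrustes error by $(2n)^{1/4}$ times the square root of the Frobenius distance between Gram matrices. This is essentially the case $p=2$ of Proposition \ref{prop:coupling}, and Lemma \ref{lem:PS} follows their argument. Our contribution in Section \ref{sec:rigid} is the passage to all $p$, together with sharpness for unlabeled spaces.

On the computational side, Gromov-Hausdorff distance can be approximated within a constant factor on the line \cite{MVW}, and a recent preprint does this in the plane \cite{Majhi}. For metric trees, approximating it within a factor below $3$ is NP-hard \cite{AFNSW}. Breitung, Gervens and P\"orzgen \cite{BGP} proved that exact computation of $\GW_p$ is NP-hard for graph metrics. These results do not determine which H\"older exponents are attainable for clouds in a fixed dimension.

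Section \ref{sec:efficient} uses several known tools. The algorithm combines random ball partitions \cite{Bartal}, dynamic programming over a hierarchy of cells \cite{Arora}, and barycentric spanners \cite{AK}. The lower bound uses lattice basis reduction \cite{LLL,Babai}, flows with equality constraints \cite{Sahni}, and a finite-dimensional relative of the helices which realize the metric $|t-t'|^{1/2}$ \cite{vNS,Assouad}.

\section{Comparison with Isometry-Invariant Distances}\label{sec:rigid}

We first answer the question of \cite{MN} as it was posed.

\begin{theorem}\label{thm:rigid}
For bounded metric measure spaces in $\R^n$ and $p\in[1,\infty]$,
\[
\GMe_p\leq\Mi_p\leq6\,n^{1/4}(M\cdot\GMe_p)^{1/2}
\qquad\text{and}\qquad
\Mi_p\leq4\,n^{\beta_p/2}(M\cdot\GM_p)^{1/2}.
\]
The same inequalities hold for $\GWe_p$, $\Wi_p$ and $\GW_p$. For every $n\geq2$ and every $p$, each square-root bound is attained up to an absolute constant by clouds with $1\leq M\leq3$ whose distances are positive and arbitrarily small.
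\end{theorem}

The upper bounds hold for each coupling separately. They therefore remain valid when the maps are required to be continuous or smooth, as in the registration distances discussed in \cite[Section 4.3]{MN}.

\begin{proposition}\label{prop:coupling}
Let $\pi$ be a coupling, and let $f$ be a measurable admissible weight on $X\times Y$. Then
\[
\inf_{T\in E(n)}\|Tx-y\|_{L^p(\pi)}\leq\min\Big\{4n^{\beta_p/2}\big(M\,\dis_p(\pi)\big)^{1/2},\ 6n^{1/4}\big(M\|f\|_{L^p(\pi)}\big)^{1/2}\Big\}.
\]
\end{proposition}

We deduce this from an $L^2$ estimate by changing the measure. Let $\mathcal T$ be the compact set of motions which send some point of the closed convex hull of $X$ into that of $Y$. For operators, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm{op}}$ denote the trace, Hilbert-Schmidt and operator norms.

\begin{lemma}\label{lem:PS}
Let $\nu$ be a finite measure on $X\times Y$. Write $|\Delta|=\Delta_1+\Delta_2$ with $\Delta_1,\Delta_2\geq0$, and regard these kernels as operators on $L^2(\nu)$. Then some $T\in\mathcal T$ satisfies
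\[
\int|Tx-y|^2\,d\nu\leq M\big(\sqrt{2n}\,\|\Delta_1\|_2+2n\,\|\Delta_2\|_{\mathrm{op}}\big).
\]
\end{lemma}

\begin{proof}
Assume $\nu\ne0$, and translate $X$ and $Y$ so that $x$ and $y$ have $\nu$-mean zero. Define $A,B:L^2(\nu)\to\R^n$ by $Ag=\int gx\,d\nu$ and $Bg=\int gy\,d\nu$. Polar decomposition gives $\mathrm{tr}(|A||B|)\leq\|AB^*\|_1$, where $|A|=(A^*A)^{1/2}$. Hence
\[
\min_{U\in O(n)}\int|Ux-y|^2d\nu=\|A\|_2^2+\|B\|_2^2-2\|AB^*\|_1\leq\big\||A|-|B|\big\|_2^2\leq\|A^*A-B^*B\|_1 .
\]
The last step is the Powers-St{\o}rmer inequality $\|P-Q\|_2^2\leq\|P^2-Q^2\|_1$ for positive operators \cite[Lemma 4.1]{PS}.

The operator $H=A^*A-B^*B$ is self-adjoint of rank at most $2n$. By \eqref{eq:bilinear}, $H=-\frac12\Pi G\Pi$, where $\Pi$ is the projection onto functions of mean zero. Write $G=G_1+G_2$ with $|G_i|\leq2M\Delta_i$, and let $V=\mathrm{sign}(H)$. Then
\[
\|H\|_1=\mathrm{tr}(VH)\leq\tfrac12\big(\|V\|_2\|G_1\|_2+\|V\|_1\|G_2\|_{\mathrm{op}}\big).
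\]
Since $\|V\|_2\leq\sqrt{2n}$ and $\|V\|_1\leq2n$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coupling}]
Suppose first that $p\geq2$. Let $w\geq0$ belong to the unit ball of $L^s(\pi)$, where $s$ is conjugate to $p/2$. Lemma \ref{lem:PS}, with $\nu=w\pi$ and $\Delta_2=0$, and H\"older's inequality give
\[
\min_{T\in\mathcal T}\int|Tx-y|^2w\,d\pi\leq\sqrt{2n}\,M\,\dis_p(\pi)=:\delta^2 .
\]
The convex hull of the polynomials $|Tx-y|^2$, $T\in\mathcal T$, is compact and finite dimensional. By the minimax theorem, there is a random motion $\mathbf T$ for which $e(z)=(\E|\mathbf Tx-y|^2)^{1/2}$ satisfies $\|e\|_{L^p(\pi)}\leq\delta$.

We replace $\mathbf T$ by a single motion. Choose $z_0=(x_0,y_0)$ with $e(z_0)\leq\delta$. The linear part $L$ of $\bar T=\E\mathbf T$ is a contraction; write $L=U|L|$ with $U$ orthogonal. Put $v=x-x_0$. Since $(I-|L|)^2\leq I-|L|^2$,
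\[
|(U-L)v|^2\leq|v|^2-|Lv|^2=\mathrm{Var}(\mathbf Tx-\mathbf Tx_0)\leq(e(z)+e(z_0))^2 .
\]
Also $|\bar Tx-y|\leq e(z)$. The motion $Tx=\bar Tx_0+U(x-x_0)$ therefore satisfies $|Tx-y|\leq2e(z)+\delta$, so its $L^p$ error is at most $3\delta$. Both bounds follow, because $\dis_p(\pi)\leq2\|f\|_{L^p(\pi)}$.

Now let $p<2$. For integrable $\rho\geq1$ and $\nu=\rho^{1-2/p}\pi$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|Tx-y\|_{L^p(\pi)}^2\leq\Big(\int\rho\,d\pi\Big)^{2/p-1}\int|Tx-y|^2d\nu .
\end{equation}
For the second bound, take $\epsilon>\|f\|_{L^p(\pi)}$ and $\rho=1+(f/\epsilon)^p$. Then $\int\rho\,d\pi\leq2$, the mass of $\nu$ is at most $1$, and $\int f^2d\nu\leq\epsilon^2$. Thus $\|\Delta\|_{L^2(\nu\otimes\nu)}\leq2\epsilon$, and Lemma \ref{lem:PS} bounds \eqref{eq:holder} by $4\sqrt{2n}\,M\epsilon$.

For the first bound, take $\epsilon>\dis_p(\pi)$, and put $a=(|\Delta|/\epsilon)^p$ and $\rho(z)=1+\int a(z,z')\,d\pi(z')$. Again $\int\rho\,d\pi\leq2$. Multiplication by $\rho^{1/2-1/p}$ identifies $L^2(\nu)$ with $L^2(\pi)$. It turns the kernel $|\Delta|$ into $\epsilon\,t^{1/p}\sqrt{\rho\rho'}$, where $\rho'=\rho(z')$ and $t=a/(\rho\rho')$. On $\{t\leq n\}$ the square of this kernel is at most $\epsilon^2n^{2/p-1}a$. On $\{t>n\}$ the kernel is at most $\epsilon n^{1/p-1}a/\sqrt{\rho\rho'}$, and $a/\sqrt{\rho\rho'}$ has operator norm at most $1$ by the Schur test with $\sqrt\rho$. Splitting $|\Delta|$ along these two sets, Lemma \ref{lem:PS} bounds \eqref{eq:holder} by $2(\sqrt2+2)n^{1/p}M\epsilon$. Finally, let $\epsilon$ decrease in both cases.
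\end{proof}

\begin{example}[Tightness]\label{ex:tight}
Let $n\geq5$ and $0<r\leq1$. Choose a power of two $k\geq2$ with $n/5\leq k\leq(n-1)/2$. For $H\in O(k)$, consider the following clouds in $\R\times\R^k\times\R^k\subset\R^n$:
\[
X=\{(0,\pm re_i,0),\ (1,0,\pm re_i)\}_{i\le k},\qquad
Y=\{(0,\pm re_i,0),\ (1,\pm rHe_i,0)\}_{i\le k}.
\]
The evident bijection preserves distances within each of the two clusters, and has $|\Delta|\leq r^2|H_{ij}|$ between them. A normalized Hadamard matrix gives $\GM_p\leq2\GMe_p\leq r^2k^{-1/2}$. The choice $H=I$ gives $\GM_p\leq r^2k^{-1/p}$.

Every isometric copy of $Y$ lies in an affine subspace $W$ of dimension $k+1$. Let $\Pi$ be the projection onto the normal space of $W$. For an antipodal pair in $X$ with unit direction $u$, the two distances to $W$ add up to at least $2r|\Pi u|\geq2r|\Pi u|^2$. The $2k$ directions are orthonormal, so $\sum_u|\Pi u|^2\geq k-1$. Consequently $\Wi_1\geq2r(k-1)/(4k)\geq r/4$.

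For $2\leq n\leq4$, use $X=\{(\pm1,0),(0,r)\}$ and $Y=\{(\pm1,0),(0,0)\}$. Then $\GM_p\leq2\GMe_p\leq r^2/2$. The triangle $X$ has width $r$, so every line is at distance at least $r/2$ from one of its vertices, and $\Wi_1\geq r/6$.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
The lower bound follows by taking $Z=\R^n$. For the upper bounds, apply Proposition \ref{prop:coupling} with $f=d_Z$, and take infima over embeddings and over maps or couplings. Example \ref{ex:tight} proves the last assertion, since each GW distance is at most its Monge version and $\Mi_p\geq\Wi_p\geq\Wi_1$.
\end{proof}

\section{Comparison with Efficiently Computable Quantities}\label{sec:efficient}

Example \ref{ex:tight} defeats rigid registration, but it is not computationally difficult. It leaves open whether a more flexible method has a better exponent. Our main theorem settles this.

\begin{theorem}\label{thm:main}
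Let $p\in[1,\infty]$ be rational or infinite.
\begin{enumerate}
\item[(a)] In every dimension, each $\beta<\beta_p$ is attainable for $\GMe_p$, and so is $\beta=1/2$.
\item[(b)] Let $m\geq1$ be an integer. If some $\beta>(1+1/m)\beta_p$ is attainable for $\GMe_p$ in dimension $2m+3$, then Hypothesis \ref{hyp} is false.
\end{enumerate}
Under Hypothesis \ref{hyp}, the supremum of the exponents attainable in every dimension is therefore $\max\{1/2,1/p\}$.
\end{theorem}

By Lemma \ref{lem:weights}, the theorem applies equally to Sturm's distance $\GWe_p$. We prove (a) in Section \ref{sec:algorithm}. For (b), we encode a lattice problem by a network whose edges carry mass in packets of prescribed sizes (Section \ref{sec:flows}). We then draw each edge as a helix on which \emph{squared} distance controls the parameter (Section \ref{sec:helix}). Sliding whole packets along such a helix is almost an isometry. Breaking packets along the length of an edge has a definite total squared cost, however small the individual breaks are. This is the source of the transition at $p=2$.

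\subsection{Multiscale Matching}\label{sec:algorithm}

\begin{proposition}\label{prop:algorithm}
Fix $n,J\geq1$. There is a polynomial-time algorithm which, given clouds $X,Y\subset\Q^n$ of diameter at most $1$ and an integer $\Lambda\geq2$, returns a bijection with an admissible weight $f$ such that
\[
\|f\|_{L^1(\mu_X)}\leq C_{n,J}\,\Lambda^{n+4}\big(\GMe_1(X,Y)+\Lambda^{-J}\big).
\]
\end{proposition}

\begin{proof}
Put $\eta_\ell=\Lambda^{-\ell}$, $d=2n+2$ and $v(x,y)=(1,x,y,|x|^2-|y|^2)\in\R^d$. By \eqref{eq:bilinear}, $G(z,z')$ is bilinear in $v(z)$ and $v(z')$. A \emph{weighted matching} is a partial bijection with an admissible weight.

We define a recursive procedure. At depth $\ell\in\{0,\dots,J\}$, it receives sets $A\subset X$ and $B\subset Y$ of diameter at most $\eta_\ell$, and a function $c:A\times B\to\Q$ which is $\ell$-Lipschitz for the norm $|\cdot|_1$ on $\R^{2n}$. For each $0\le r\leq\min(|A|,|B|)$, it returns a weighted matching $(\psi,f)$ of size $r$ in $A\times B$. The \emph{cost} of this matching is $\sum_{z\in\psi}(c(z)+f(z))$.

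At depth $J$, return a matching of size $r$ minimizing $\sum c$, with $f\equiv\eta_J$. At depth $\ell<J$, perform the following steps for every choice of sets $\Sigma_{\ell+1},\dots,\Sigma_J\subset A\times B$, each of size at most $d$, and every radius $\rho\in[\eta_{\ell+1}/4,\eta_{\ell+1}/2]$. For each $r$, return the cheapest result.
\begin{enumerate}
\item The \emph{level} of $z\in A\times B$ is the largest $i$ such that $v(z)$ is a linear combination of $v(\Sigma_i)$ with coefficients in $[-1,1]$. If there is no such $i$, the level is $\ell$. Order $A\times B$ by decreasing level, breaking ties in a fixed way, and call this order $\preceq$.
\item Scan the pairs $(a,b)$ in this order. Keep a pair if $a$ is farther than $\eta_{\ell+1}/4$ from the first coordinate of every pair already kept. Call the kept pairs $(a_1,b_1),(a_2,b_2),\dots$ the \emph{centers}. By comparing volumes, there are at most $(9\Lambda)^n$ of them.
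\item Let $A_i$ consist of those $x\in A$ for which $i$ is the first index with $|x-a_i|\leq\rho$. Define $B_i$ in the same way from the $b_i$. These sets have diameter at most $\eta_{\ell+1}$. Call the products $A_i\times B_i$ \emph{blocks}.
\item For $z$ in a block, let $g(z)$ be the maximum of $|\Delta(z,z')|$ over all $z'\preceq z$ in other blocks, rounded up to a multiple of $\eta_J$. An empty maximum is $0$. Put $\hat g(z)=\min_{z'}(g(z')+|z-z'|_1)$, where $z'$ ranges over the block of $z$.
\item Call the procedure at depth $\ell+1$ on each block, with the function $c+\hat g$. Take the union of returned matchings of sizes $r_i$, where $\sum r_i\leq r$, and increase their weights by $\hat g$. Add $r-\sum r_i$ pairs of unused points, with weight $\eta_\ell$. The cost is at most
\begin{equation}\label{eq:knapsack}
\sum_i\mathrm{cost}_i(r_i)+\Big(r-\sum_ir_i\Big)\Big(\max_{A\times B}c+\eta_\ell\Big).
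\end{equation}
Choose the $r_i$ to minimize \eqref{eq:knapsack}, by dynamic programming on their partial sums.
\end{enumerate}

The output weight is admissible. Within a block this follows by induction. Across blocks we have $|\Delta(z,z')|\leq g(z)+g(z')$, and this inequality passes to $\hat g$ because $\Delta$ is $1$-Lipschitz in each argument. For the added pairs it suffices that $|\Delta|\leq\eta_\ell$.

The blocks depend on $\rho$ only through the position of $\rho^2$ among at most $2N^2$ rational numbers. Each call therefore makes $N^{O(nJ)}$ recursive calls. The depth is fixed, and all weights and costs are rationals of polynomial length, so the running time is polynomial.

We claim that there is a constant $C=C(n,J)$ such that, for every weighted matching $(\phi,F)$ in $A\times B$ with $F\geq\eta_J$, the output of size $|\phi|$ has cost at most
\begin{equation}\label{eq:claim}
\sum_{z\in\phi}\big(c(z)+L_\ell F(z)\big),\qquad L_\ell=1+(J-\ell)C\Lambda^{n+4}.
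\end{equation}
The proposition follows by taking $\ell=0$, $c=0$, and $F$ equal to an optimal weight plus $\eta_J$. The claim is clear at depth $J$. Assume it at depth $\ell+1$.

For $i>\ell$, consider the vectors $v(z)$ with $z\in\phi$ and $F(z)\leq\eta_i$. Among them choose a basis of their span with maximal volume, and let $\Sigma_i$ be the corresponding pairs. By Cramer's rule, all of these vectors have coefficients in $[-1,1]$ in this basis. Since $F\geq\eta_J$, a pair $z\in\phi$ of level $i$ has $\eta_i\leq\Lambda F(z)$. Moreover,
\begin{equation}\label{eq:certified}
|G(z,z')|\leq h(z):=4d^2\Lambda\eta_\ell F(z)\qquad\text{for all }z\in\phi\text{ and all }z'\preceq z .
\end{equation}
If $i=\ell$, this follows from $|G|\leq\eta_\ell^2$. Otherwise $z'$ has level at least $i>\ell$, and bilinearity bounds $|G(z,z')|$ by a sum of at most $d^2$ terms $|G(s,s')|$, with $s,s'\in\phi$ and $F(s),F(s')\leq\eta_i$. Each term is at most $4\eta_\ell\eta_i$.

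Now choose $\rho$ uniformly at random; the centers do not depend on it. Fix $z=(x,y)\in\phi$, and put $h=h(z)$ and $\sigma=\min_i\big||x-a_i|-\rho\big|$. Then
\begin{equation}\label{eq:padding}
\Pr(\sigma<s)\leq8(9\Lambda)^ns/\eta_{\ell+1}.
\end{equation}
Suppose that $z$ lies in a block. If $(x',y')$ lies in another block, then one of the balls of radius $\rho$ about the $a_i$ contains exactly one of $x,x'$. Hence $|x-x'|\geq\sigma$, and \eqref{eq:certified} gives
\[
\hat g(z)\leq g(z)\leq\eta_J+\min(\eta_\ell,h/\sigma).
\]
Suppose instead that $z$ lies in no block. By step 2, $x\in A_i$ for a center $(a_i,b_i)\preceq z$. As $y\notin B_i$, there is a center $(a,b)\preceq z$ such that $\rho$ lies between $|x-a|$ and $|y-b|$. By \eqref{eq:certified}, $\sigma\rho\leq h$, and so $\eta_\ell\leq4\Lambda h/\sigma$. The Lipschitz bound on $c$ then gives
\[
\max c+\eta_\ell-c(z)\leq(2nJ+1)\eta_\ell=(2nJ+1)\min(\eta_\ell,4\Lambda h/\sigma).
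\]
Take $r_i=|\phi\cap(A_i\times B_i)|$ in \eqref{eq:knapsack} and use the induction hypothesis. The cost of the output is at most
\[
\sum_{z\in\phi}\Big(c(z)+L_{\ell+1}F(z)+\eta_J+(2nJ+1)\min(\eta_\ell,4\Lambda h/\sigma)\Big).
\]
Finally, \eqref{eq:padding} implies
\[
\E\min(\eta_\ell,4\Lambda h/\sigma)\leq\eta_J+\int_{\eta_J}^1\frac{32(9\Lambda)^n\Lambda h}{\eta_{\ell+1}\,t}\,dt
=\eta_J+128d^2(9\Lambda)^n\Lambda^3F(z)\,J\log\Lambda .
\]
Since $\eta_J\leq F(z)$ and $\log\Lambda\leq\Lambda$, averaging over $\rho$ proves \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Translate both clouds so that they contain the origin. Only motions with $|T(0)|\leq4$ are then relevant to $\Mi_p$. Enumerate rational approximations to a net of these motions, with mesh a small multiple of $\epsilon$, and solve an assignment problem for each (a bottleneck assignment problem if $p=\infty$). This computes $\Mi_p$ within $\epsilon$ in the allowed time. By Theorem \ref{thm:rigid}, the exponent $1/2$ is attainable.

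For $\beta<1/p$, choose $J$ with $1-(n+4)/J\geq p\beta$, and apply Proposition \ref{prop:algorithm} with $\Lambda=\lceil\epsilon^{-1/J}\rceil$. Accept when the output satisfies $\|f\|_{L^1}\leq2C_{n,J}\Lambda^{n+4}\epsilon$. This happens whenever $\GMe_p\leq\epsilon$, since $\GMe_1\leq\GMe_p$. Conversely, $\min(f,1)$ is also admissible, so acceptance implies $\GMe_p\leq\|f\|_{L^1}^{1/p}=O(\epsilon^\beta)$.
\end{proof}

\subsection{From Lattices to Quantized Flows}\label{sec:flows}

\begin{definition}
A \define{quantized network} is an oriented simple graph $(V,E)$ with positive integer moduli $q_e$ and integer supplies $b_v$ such that $\sum_vb_v=0$. Its \define{size} is $|V|+\sum_eq_e+\sum_v|b_v|$. A \define{flow} is a vector $j\in\Z^E$ satisfying
\[
\sum_{e\text{ leaving }v}q_ej_e-\sum_{e\text{ entering }v}q_ej_e=b_v\qquad\text{for all }v\in V.
\]
\end{definition}

It is essential below that the size is bounded by a fixed polynomial, while $R$ may be much larger.

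\begin{lemma}\label{lem:network}
There is an absolute integer $c_0\ge1$ with the following property. From $(\mL,t)$ as in Hypothesis \ref{hyp}, one can construct in polynomial time a quantized network of size at most $k^{c_0}$ such that:
\begin{enumerate}
\item[(i)] if $\dist(t,\mL)\leq1$, there is a flow with $|j|_\infty\leq k^{c_0}$;
\item[(ii)] if $1\leq R<2^{k-1}$ and there is a flow with $|j|_\infty\leq R$, then $\dist(t,\mL)\leq3\sqrt k\,R$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: reducing the bit length.} Apply the LLL algorithm \cite{LLL}, and reduce $t$ modulo $\mL$ by the nearest plane method \cite{Babai}. In Gram-Schmidt coordinates,
\[
\dist(t,\mL)=\min_{z\in\Z^k}|D(Uz-\tau)|.
\]
Here $D=\mathrm{diag}(d_i)$, the numbers $d_i^2$ are rational, and $0<d_i\leq\sqrt2\,d_{i+1}$. The rational matrix $U$ is upper triangular, with unit diagonal and other entries in $[-\frac12,\frac12]$, and $|\tau|_\infty\leq\frac12$.

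Let $l$ be the last index with $d_l\leq2$, or $0$ if there is none. If $|D(Uz-\tau)|\leq1$, downward induction gives $z_i=0$ and $d_i|\tau_i|\leq1$ for all $i>l$. If one of these inequalities fails, output a fixed network without flows. Otherwise set $z_i=0$ for $i>l$ and discard these coordinates. The remaining $d_i$ are at most $2^k$.

If $\dist(t,\mL)\leq1$, there is an integer vector $z$ with $|D(Uz-\tau)|_\infty\leq1$ and $|z|_\infty\leq4^k$. Indeed, start from a closest vector, and let $l'$ be the last index with $d_{l'}<2^{-k/2}$, or $0$. For $i\leq l'$ we have $d_i<1$, and we may change $z_{l'},\dots,z_1$ in turn so that $|(Uz-\tau)_i|\leq\frac12$. Now $|Uz-\tau|_\infty\leq2^{k/2}$, and back substitution gives $|z|_\infty\leq(2^{k/2}+\frac12)(3/2)^{k-1}\leq4^k$.

\emph{Step 2: a system with small coefficients.} Choose an integer matrix $\widetilde U$ and an integer vector $\tilde\tau$ whose entries are within $1$ of those of $2^{5k}DU$ and $2^{5k}D\tau$. Consider the system
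\[
\widetilde Uz-\tilde\tau=\sum_{i=0}^{5k}2^iy^{(i)},\qquad\text{where }z=\sum_{i=0}^{2k}2^iz^{(i)},
\]
in the integer vectors $y^{(i)}$ and $z^{(i)}$. If $\dist(t,\mL)\leq1$, binary expansion gives a solution with entries in $\{0,\pm1\}$. Conversely, a solution with entries bounded by $R\ge1$ gives
\[
|D(Uz-\tau)|_\infty\leq2R+2^{-5k}(k2^{2k+1}R+1)\leq3R,
\]
and hence $\dist(t,\mL)\leq3\sqrt k\,R$.

Write each scalar equation as $\sum_{i=0}^s2^i\alpha_i=0$, where $s=O(k)$ and the $\alpha_i$ are affine forms with coefficients in $\{0,\pm1\}$. Replace it by the equations $\alpha_i+\omega_i=2\omega_{i+1}$, with new integer unknowns $\omega_1,\dots,\omega_s$ and with $\omega_0=\omega_{s+1}=0$. The new system is equivalent to the old one, and the carries satisfy $|\omega_i|\leq\max_{i'}|\alpha_{i'}|$. We obtain a system $A\xi=b$ of size $k^{O(1)}$ with entries in $[-2,2]$. It has properties (i) and (ii), with integer solutions in place of flows.

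\emph{Step 3: a network.} Append the negative of the sum of all equations, so that $b$ and each column of $A$ have sum zero. Regard the rows as vertices, with coordinate vectors $\mathbf 1_v$. Zero columns may be ignored. Write each other column as $\sum_{i=1}^r(\mathbf 1_{u_i}-\mathbf 1_{v_i})$ with $r=k^{O(1)}$. Replace its unknown by $r$ unknowns with columns
\[
\mathbf 1_{u_i}-\mathbf 1_{v_i}+\mathbf 1_{w_i}-\mathbf 1_{w_{i+1}},
\]
where $w_1,\dots,w_r$ are new vertices of supply zero and $w_{r+1}=w_1$. The new equations force these $r$ unknowns to be equal.

It remains to realize an unknown with column $\mathbf 1_u-\mathbf 1_v+\mathbf 1_w-\mathbf 1_{w'}$. Let $P_1,\dots,P_k,Q_1,\dots,Q_k$ be the first $2k$ primes. Add a grid $\{0,\dots,k\}^2$ of new vertices of supply zero. Give the edges $(a-1,a')\to(a,a')$ modulus $P_a$, and the edges $(a,a'-1)\to(a,a')$ modulus $Q_{a'}$. Attach the grid by four edges of modulus $1$:
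\[
u\to(0,0),\qquad(k,0)\to v,\qquad w\to(k,k),\qquad(0,k)\to w'.
\]
Let $\xi_1,\dots,\xi_4$ be the values of a flow on these edges. Sum the conservation law over the grid vertices with first coordinate below $a$, over those with second coordinate below $a'$, and over the whole grid. This gives
\[
P_a\mid\xi_1-\xi_4,\qquad Q_{a'}\mid\xi_1-\xi_2,\qquad\xi_1+\xi_3=\xi_2+\xi_4
\]
for all $1\le a,a'\le k$. A product of $k$ primes is at least $2^k$. If $|j|_\infty<2^{k-1}$, the four values are therefore equal, which proves (ii).

Conversely, every common value $\xi$ extends to a small flow in the grid. For the unit square with upper right corner $(a,a')$, choose integers with $\lambda P_a+\lambda'Q_{a'}=1$, $|\lambda|\leq Q_{a'}$ and $|\lambda'|\leq P_a$. Put the values $\lambda\xi,-\lambda\xi,\lambda'\xi,-\lambda'\xi$ on its bottom, top, left and right edges. The net outflow is $\xi$ at its lower left and upper right corners, and $-\xi$ at the other two. When we sum over all squares, only the outflows at the four corners of the grid remain. The resulting values are bounded by $k^{O(1)}|\xi|$, which proves (i). The network is simple and has size $k^{O(1)}$.
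\end{proof}

\subsection{From Quantized Flows to Clouds}\label{sec:helix}

Fix integers $m\geq1$ and $\Lambda>S\geq2$, put $K=\Lambda^m$, and consider a quantized network of size at most $S$. Define $\Gamma:\R\to\mathbb C^m=\R^{2m}$ by
\[
\Gamma(t)=\big(\Lambda^{-l/2}\exp(\mathrm i\Lambda^lt)\big)_{l=0}^{m-1}.
\]

\begin{lemma}\label{lem:helix}
We have $\langle\Gamma(t),\Gamma(t')\rangle=\kappa(t-t')$, where $\kappa$ is $m$-Lipschitz and $\kappa(0)\leq2$. If $1/K\leq|t-t'|\leq1$, then
\[
|t-t'|\leq2\Lambda\,|\Gamma(t)-\Gamma(t')|^2 .
\]
\end{lemma}

\begin{proof}
The first assertion holds with $\kappa(t)=\sum_l\Lambda^{-l}\cos(\Lambda^lt)$. For the second, choose $l\in\{0,\dots,m-1\}$ such that $\theta=\Lambda^l|t-t'|$ lies in $[1/\Lambda,1]$. That coordinate contributes $\Lambda^{-l}(2-2\cos\theta)\geq\Lambda^{-l}\theta^2/2\geq|t-t'|/(2\Lambda)$.
\end{proof}

Number the vertices $1,\dots,|V|$, and place $v$ at $a_v=(v/S,v^2/S^2,v^3/S^3)\in\R^3$. Draw the edge $e=(u,v)$ as $s_e(t)=(1-t)a_u+ta_v$ for $t\in[0,1]$, and extend $s_e$ by constants to $\R$. A point $s$ of the graph has barycentric coordinates $\lambda_v(s)$, at most two of which are nonzero. They satisfy
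\begin{equation}\label{eq:bary}
|\lambda_v(s)-\lambda_v(s')|\leq5S^3|s-s'| .
\end{equation}
To see this, note that the numbers $\delta_w=\lambda_w(s)-\lambda_w(s')$ have sum zero and that at most four are nonzero. Suppose $\delta_v\neq0$, and let $P(\zeta)=\prod(\zeta-w/S)$, the product being over $w\neq v$ with $\delta_w\neq0$. This polynomial has degree at most $3$, and its nonconstant coefficients form a vector of norm less than $5$. Hence $S^{-3}|\delta_v|\leq|\sum_w\delta_wP(w/S)|\leq5|s-s'|$.

Let $\chi:\R\to[0,1]$ be the $8$-Lipschitz function which equals $1$ on $[\frac14,\frac34]$ and vanishes outside $[\frac18,\frac78]$. Put
\[
\gamma_e(t)=\big(s_e(t),\,\chi(t)\Gamma(t)\big)\in\R^3\times\R^{2m}.
\]
We identify $\R^3$ with $\R^3\times\{0\}$. The multiset $X$ consists of:
\begin{itemize}
\item $q_e$ copies of $\gamma_e(i/K)$, for each edge $e$ and each integer $0<i<K$; these copies form a \define{packet};
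\item $S^2+b_v$ copies of $a_v$, for each vertex $v$;
\item four \define{anchors} $o_1=(20,0,0)$, $o_2=(0,40,0)$, $o_3=(0,0,60)$ and $o_4=(-80,0,0)$.
\end{itemize}
The multiset $Y$ is the same, except that it has $S^2$ copies of each $a_v$. The two multisets have diameter $100$ and the same cardinality $N\leq S^3K$.

\begin{proposition}\label{prop:clouds}
There is an absolute constant $c_1\in(0,1)$ such that, for every $p\in[1,\infty]$:
\begin{enumerate}
\item[(i)] if there is a flow with $|j|_\infty\leq S$, then $\GMe_p(X,Y)\leq100\,mS^4\Lambda^{-m}$;
\item[(ii)] if there is no flow with $|j|_\infty\leq K$, then $\GMe_p(X,Y)\geq c_1S^{-9}\Lambda^{-(m+1)\beta_p}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For each edge $e$ and each integer $i$ such that $i$ or $i+j_e$ lies in $(0,K)$, send $q_e$ points from $\gamma_e(i/K)$ to $\gamma_e((i+j_e)/K)$. This empties every packet of $X$ and fills every packet of $Y$. A vertex $v$ receives at most $\sum_eq_e|j_e|\leq S^2$ points, and sends $b_v$ more points than it receives. It therefore has enough points to send, and equally many points of $X$ and $Y$ remain there. Leave these points and the anchors in place. This defines a bijection $\phi$.

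Each point of $X$ has the form $x=(s,\chi(t)\Gamma(t))$, and $\phi$ shifts its parameter $t$ by some $\tau$ with $|\tau|\leq S/K$. For points left in place, take $t=\tau=0$. Put $\phi_0(x)=(s,\chi(t)\Gamma(t+\tau))$. Then
\[
|\phi(x)-\phi_0(x)|\leq(\sqrt3+8\sqrt2)S/K\leq14S/K.
\]
For two points $x,x'$,
\[
|x-x'|^2-|\phi_0(x)-\phi_0(x')|^2=2\chi(t)\chi(t')\big(\kappa(t-t'+\tau-\tau')-\kappa(t-t')\big).
\]
By Lemma \ref{lem:helix}, this is at most $4mS/K$ in absolute value. It vanishes unless $t,t'\in[\frac18,\frac78]$ and the two points lie over different edges. In that case \eqref{eq:bary} gives $|x-x'|\geq1/(40S^3)$. Thus $\phi_0$ changes each distance by at most $160mS^4/K$, and $\phi$ changes it by at most $188mS^4/K$. The constant weight $100mS^4/K$ is admissible.

(ii) Let $f$ be an admissible weight on a bijection $\phi$, and suppose that
\begin{equation}\label{eq:energy}
\sum_{x\in X}f(x)^2\leq c_1S^{-6}\Lambda^{-1}.
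\end{equation}
We construct a flow with $|j|_\infty\leq K$, provided that $c_1$ is small enough.

The map $\phi$ changes every distance by at most $\delta=2\sqrt{c_1}\,S^{-3}\leq1$. All points other than the anchors lie within distance $3$ of the origin. The distance from $o_i$ to its nearest neighbor is therefore within $3$ of $20i$, whereas for every other point it is at most $6$. It follows that $\phi$ fixes each anchor. Hence $|x-o_i|^2-|\phi(x)-o_i|^2=O(\delta)$ for each $i$. The anchors affinely span $\R^3$, so subtracting these relations shows that $\phi$ moves the $\R^3$ component of every point by $O(\delta)$. By \eqref{eq:bary}, for small $c_1$, it changes every barycentric coordinate by less than $\frac1{16}$.

Call a packet \emph{central} if its parameter lies in $[\frac5{16},\frac{11}{16}]$. The images of the points of a central packet lie over the same edge, with parameters in $[\frac14,\frac34]$, where $\chi=1$. Let $I$ be the smallest interval containing these parameters. If $I$ has positive length, its endpoints come from two members $x,x'$ of the packet. Since $|x-x'|=0$, Lemma \ref{lem:helix} gives
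\[
|I|\leq2\Lambda|\phi(x)-\phi(x')|^2\leq4\Lambda\big(f(x)^2+f(x')^2\big).
\]
By \eqref{eq:energy}, the total length of all these intervals is at most $4c_1<\frac14$. On each edge $e$ we can therefore choose an irrational parameter $t_e\in(\frac38,\frac58)$ which lies in none of them.

Cut each edge at $t_e$. The graph falls into stars $U_v$, one for each vertex, and $\lambda_v>\frac38$ on $U_v$. Suppose that $x$ lies over $U_u$ and $\phi(x)$ lies over $U_v$, with $u\neq v$. Then $\lambda_u(x)>\frac38$ and $\lambda_v(x)>\frac5{16}$, so $x$ belongs to a central packet on the edge joining $u$ and $v$. By the choice of the cut, this entire packet is sent over $U_v$.

The net number of points crossing $e$ is thus $q_ej_e$ for an integer $j_e$ with $|j_e|\leq K$. Over $U_v$, the multiset $X$ has exactly $b_v$ more points than $Y$. Since $\phi$ is a bijection, $j$ is a flow.

Under the assumption of (ii), then, \eqref{eq:energy} fails for every $\phi$ and $f$. With $q=1/\beta_p=\min(p,2)$, we get
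\[
\sum_xf(x)^q\geq\Big(\sum_xf(x)^2\Big)^{q/2}\geq c_1S^{-6}\Lambda^{-1}.
\]
As $N\leq S^3\Lambda^m$, this gives $\|f\|_{L^p}\geq\|f\|_{L^q}\geq(c_1S^{-9}\Lambda^{-m-1})^{\beta_p}$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Suppose that $\beta>(1+1/m)\beta_p$ is attainable in dimension $2m+3$, with constant $C$. Fix an integer $a\geq2$ such that
\[
a\big(m\beta-(m+1)\beta_p\big)\geq14.
\]
Given $(\mL,t)$, construct the network of Lemma \ref{lem:network}. Then construct $X$ and $Y$ with $S=k^{c_0}$ and $\Lambda=S^a$, so that $K=k^{c_0am}$. Scale both multisets by $1/200$. Move each point by at most $c_1S^{-9}\Lambda^{-m-1}/1000$, so that the points of each become distinct and have rational coordinates with $O(\log K)$ bits. This produces clouds $X',Y'$ of diameter at most $1$ in polynomial time. Put $\epsilon=mS^4\Lambda^{-m}$, and note that $1/\epsilon$ is polynomial in $k$.

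Let $k$ be large, so that $\epsilon<1$ and $K<2^{k-1}$. If $\dist(t,\mL)\leq1$, then Lemma \ref{lem:network}(i) and Proposition \ref{prop:clouds}(i) give $\GMe_p(X',Y')\leq\epsilon$. If $\dist(t,\mL)>3\sqrt k\,K$, then the two parts (ii) give
\[
\GMe_p(X',Y')\geq\frac{c_1}{400}S^{-9}\Lambda^{-(m+1)\beta_p}\geq\frac{c_1}{400}S^5\Lambda^{-m\beta}\geq\frac{c_1S}{400m}\,\epsilon^\beta .
\]
This exceeds $C\epsilon^\beta$ for large $k$, so the assumed algorithm distinguishes the two cases. The remaining bounded values of $k$ are handled by Babai's polynomial-time $2^{k/2}$-approximation \cite{Babai}. Since $3\sqrt k\,K$ is bounded by a fixed power of $k$, Hypothesis \ref{hyp} is false.
\end{proof}

\begin{remark}
The reduction is deterministic and makes one call to the assumed algorithm. A randomized or quantum algorithm with a better exponent would therefore give an algorithm of the same kind for the closest vector problem.
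\end{remark}

\begin{remark}
Since $\GM_\infty=2\GMe_\infty$ \cite[Theorem 5]{MN}, Theorem \ref{thm:main} also gives the threshold $1/2$ for $\GM_\infty$. For finite $p$, Theorem \ref{thm:rigid} shows that rigid registration attains the exponent $1/2$ for $\GM_p$ and $\GW_p$, but we do not determine the computational threshold for these distortion distances. We also leave open the threshold for $\GMe_p$ in each individual dimension, and whether the endpoint $1/p$ is attainable when $p<2$.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{AFNSW} P.~K. Agarwal, K. Fox, A. Nath, A. Sidiropoulos and Y. Wang. Computing the Gromov-Hausdorff distance for metric trees. \emph{ACM Trans. Algorithms} 14, 2018.
\bibitem{ATV} P. Alestalo, D.~A. Trotsenko and J. V\"ais\"al\"a. Isometric approximation. \emph{Israel J. Math.} 125, 2001.
\bibitem{Arora} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM} 45, 1998.
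\bibitem{Assouad} P. Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France} 111, 1983.
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem{Babai} L. Babai. On Lov\'asz' lattice reduction and the nearest lattice point problem. \emph{Combinatorica} 6, 1986.
\bibitem{Bartal} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. \emph{FOCS}, 1996.
\bibitem{BGP} J. Breitung, T. Gervens and J. P\"orzgen. Graph distortion distances, Gromov-Hausdorff and the hardness of Gromov-Wasserstein. arXiv:2610.16926, 2026.
\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra and L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.
\bibitem{Majhi} S. Majhi. A constant-factor approximation of the Gromov-Hausdorff distance in the plane. arXiv:2606.17051, 2026.
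\bibitem{MVW} S. Majhi, J. Vitter and C. Wenk. Approximating Gromov-Hausdorff distance in Euclidean space. \emph{Comput. Geom.} 116, 2024.
\bibitem{Maystre} L. Maystre, A. Ortega Gonzalez, C. Park, R. Dolga, T. Berariu, Y. Zhao and K. Ciosek. When embedding models meet: Procrustes bounds and applications. arXiv:2510.13406, 2025.
\bibitem{Mem08} F. M\'emoli. Gromov-Hausdorff distances in Euclidean spaces. \emph{CVPR Workshops}, 2008.
\bibitem{Mem11} F. M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.} 11, 2011.
\bibitem{MN} F. M\'emoli and T. Needham. Comparison results for Gromov-Wasserstein and Gromov-Monge distances. arXiv:2212.14123.
\bibitem{MR} D. Micciancio and O. Regev. Lattice-based cryptography. In \emph{Post-Quantum Cryptography}, Springer, 2009.
\bibitem{vNS} J. von Neumann and I.~J. Schoenberg. Fourier integrals and metric geometry. \emph{Trans. Amer. Math. Soc.} 50, 1941.
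\bibitem{PS} R.~T. Powers and E. St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16, 1970.
\bibitem{Sahni} S. Sahni. Computationally related problems. \emph{SIAM J. Comput.} 3, 1974.
\bibitem{Sturm} K.-T. Sturm. On the geometry of metric measure spaces. I. \emph{Acta Math.} 196, 2006.
\end{thebibliography}

\end{document}
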